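\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}
\newcommand{\re}{\mathbb R}
\newcommand{\sF}{\mathcal F}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\sM}{\mathcal M}
\newcommand{\Mmin}{\mathcal M^{\min}}
\newcommand{\Mmax}{\mathcal M^{\max}}
\newcommand{\eps}{\varepsilon}
\title{A volume dichotomy for identifiable admixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the admixture model, the expected allele frequencies of $N$ individuals at $M$ SNPs form a product $\Pi=FQ$. Here $F$ holds the allele frequencies of $K$ ancestral populations, $Q$ holds the ancestry proportions, and $K$ is unknown. Requiring anchor individuals, or anchor SNPs, makes $F$ and $Q$ identifiable, but many matrices $\Pi$ then have no factorisation. I ask which identifiable submodels avoid this loss. Consider submodels that are closed under adding individuals, SNPs and isolated populations, that are robust to a small misspecification, and that can factorise a dense set of data. I prove that there are exactly two maximal ones, and that every other is a dense part of one of them. The first contains the model with anchor individuals, and selects the ancestral populations that span the smallest volume. The second contains the model with anchor SNPs, and selects those that span the largest volume. No objective function is assumed, and none of the hypotheses can be omitted. The proof shows that, with enough extra populations, any finite list of candidate ancestries is approximately the set of all factorisations of a single matrix.
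\end{abstract}

\section{Introduction}

Suppose that $N$ diploid individuals, descended from $K$ ancestral populations, are typed at $M$ SNPs. Write $F_{sk}\in[0,1]$ for the frequency of the reference allele of SNP $s$ in population $k$, and $Q_{ki}$ for the share of population $k$ in the genome of individual $i$. The columns of $Q$ are probability vectors. In the admixture model the genotypes are independent, with
\[
G_{si}\sim\operatorname{Binomial}(2,\Pi_{si}),\qquad \Pi=FQ .
\]
The genotypes depend on $(F,Q)$ through $\Pi$ alone, and $\Pi$ usually has many factorisations. To give ancestry proportions a meaning, one must confine $(F,Q)$ to a submodel in which the product determines the factors.

Van Waaij \cite{vW}, following Cabreros and Storey \cite{CS}, proves that two such submodels are identifiable, even when $K$ is unknown. In the first, $\sM'$, every population has an unadmixed individual. In the second, $\sM''$, every population has a private allele. He shows that certain small enlargements of them are not identifiable, and asks whether anchors are necessary.

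Both models restrict $\Pi$ severely. In $\sM'$, for instance, the convex hull of the columns of $\Pi$ has to be a simplex. One would like a constraint that chooses among the factorisations of $\Pi$, and says next to nothing about $\Pi$ itself. Can the anchor models be completed to such a constraint, and in how many ways? Are there constraints of this kind that belong to neither anchor model?

The closest earlier work is on matrix factorisation, where the present parameter space is called bounded simplex-structured \cite{VGL}. One fixes a criterion there, and looks for conditions under which it recovers the truth. Minimising the volume spanned by the columns of $F$ \cite{Craig} succeeds when $Q$ is ``sufficiently scattered'' \cite{FMHS,Lin}, and tolerates noise under a quantitative form of that condition \cite{BGS}. Qi, Chen and van der Heijden \cite{QCH} maximise the volume instead, with a scattering condition on the other factor. Other proposals use the number of data points on each facet \cite{AG}, or the total variance of the proportions \cite{PGM}. These results do not say which criteria are possible.

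In this paper I impose four properties on a model, none of which mentions volume or optimisation. I show that such a model either always minimises the volume or always maximises it (Theorem~\ref{thm:main}). Both rules do have the four properties (Theorem~\ref{thm:suff}). So each anchor model has exactly one maximal completion, and there is no third maximal model. A weaker dichotomy, about the position of zeros, holds for every identifiable model that has the first of the four properties (Theorem~\ref{thm:zeros}).

The form of the result is inspired by Nash's bargaining theorem \cite{Nash}, which derives the maximisation of a product from invariance, symmetry and independence of irrelevant alternatives. I borrow two more ideas from choice theory. One is that consistent choices from all finite sets come from an ordering \cite{Arrow}. The other is to let the number of agents vary \cite{Lensberg}. The difficulty in our setting is that a matrix with two given factorisations tends to have many unwanted others. Proposition~\ref{prop:lift} removes these by adding populations.

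\paragraph{Notation}
The standard basis vectors are $e_k$, their sum is $e$, and $\co(Q)$ is the convex hull of the columns of $Q$. Let $E_K=\{x\in\re^K:e^\top x=1\}$ and $\Delta=\co\{e_1,\dots,e_K\}$. The affine bijections of $E_K$ form the group $G_K$ of invertible matrices $R$ with $e^\top R=e^\top$. Such a map multiplies volumes by $|\det R|$. Polytopes and simplices in $E_K$ always have full dimension $K-1$, and their distances and limits refer to the Hausdorff metric. For polytopes $P\subseteq B$, the set of simplices $S$ with $P\subseteq S\subseteq B$ is denoted by $[P,B]$. The pyramid over $P$ is
\[
P^+=\co\big((P\times\{0\})\cup\{e_{K+1}\}\big)\subseteq E_{K+1},
\]
and $P^{+m}$ is the result of taking the pyramid $m$ times.

\section{Identifiability}

Let $\sF_K$ consist of the matrices with $K$ columns and entries in $[0,1]$. Let $\sQ_K$ consist of the matrices with $K$ rows whose columns are probability vectors. The numbers $M$ and $N$ are arbitrary. A \emph{relabelling} of $(F,Q)$ is a pair $(F\Sigma,\Sigma^{-1}Q)$ with $\Sigma$ a permutation matrix.

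\begin{definition}
A \emph{model} is a subset $\sM\subseteq\bigcup_{K\ge1}\sF_K\times\sQ_K$ that is closed under relabelling. It is \emph{identifiable} if any two members with the same product are relabellings of each other.
\end{definition}

Call $(F,Q)$ \emph{independent} if the columns of $F$ are affinely independent and the rows of $Q$ are linearly independent. Put
\[
B(F)=\{x\in E_K: 0\le Fx\le e\}.
\]
Then $\co(Q)\subseteq\Delta\subseteq B(F)$. The pair is independent exactly when $\co(Q)$ has full dimension and $B(F)$ is bounded. All polytopes $P\subseteq\Delta\subseteq B$ occur as $\co(Q)$ and $B(F)$. Indeed, let the columns of $Q$ be the vertices of $P$. For each facet of $B$, let $F$ have as a row the affine function that vanishes on this facet and has range $[0,1]$ on $B$. I call this $(F,Q)$ a \emph{standard pair} for $(P,B)$.

The next lemma is the usual description of factorisations by nested polytopes; see \cite{Gillis}.

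\begin{lemma}\label{lem:nested}
Let $(F,Q)\in\sF_K\times\sQ_K$ be independent. The independent pairs with product $FQ$ are the pairs $(FR,R^{-1}Q)$ with $R\in G_K$ and $R\Delta\in[\co(Q),B(F)]$.
\end{lemma}
\begin{proof}
The first matrix of an independent pair is an affine bijection from $E_K$ onto the affine hull of the columns of the product. So the product determines $K$, and two such bijections differ by some $R\in G_K$. Finally, $FR\in\sF_K$ means $R\Delta\subseteq B(F)$, and $R^{-1}Q\in\sQ_K$ means $\co(Q)\subseteq R\Delta$.
\end{proof}

\subsection{Four properties of a model}

Adding individuals can only enlarge $\co(Q)$, and adding SNPs can only shrink $B(F)$. The first property says that neither operation takes us out of the model. Nor does deleting individuals or SNPs that have no effect on these two sets.

\begin{itemize}
\item[(A1)] \emph{More individuals and SNPs.} If $(F,Q)\in\sM$, and $(F^1,Q^1)$ is a pair with the same $K$, $\co(Q^1)\supseteq\co(Q)$ and $B(F^1)\subseteq B(F)$, then $(F^1,Q^1)\in\sM$.
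\end{itemize}

The second property allows us to add an outgroup that has not mixed with the other populations. It has one sampled individual and a private allele. Each old row of frequencies appears twice, once for each allele that the outgroup can be fixed for.

\begin{itemize}
\item[(A2)] \emph{An isolated population.} If $(F,Q)\in\sM$, then $(F^+,Q^+)\in\sM$, where
\[
F^+=\begin{pmatrix}F&0\\F&e\\0&1\end{pmatrix},\qquad
Q^+=\begin{pmatrix}Q&0\\0&1\end{pmatrix}.
\]
\end{itemize}
A point $(x,y)\in E_{K+1}$ lies in $B(F^+)$ exactly when $0\le y\le1$ and $0\le Fx\le(1-y)e$. For an independent pair we therefore have
\begin{equation}\label{eq:plus}
\co(Q^+)=\co(Q)^+,\qquad B(F^+)=B(F)^+ .
\end{equation}

The third property says that if the truth is close to a member of the model, then the answer of the model, when there is one, is close to the truth.

\begin{itemize}
\item[(A3)] \emph{Robustness.} Let $(F,Q)\in\sM$, and let $(F^n,Q^n)\in\sF_K\times\sQ_K$ be pairs of the same size that converge to it. If $F^nQ^n=\tilde F^n\tilde Q^n$ with $(\tilde F^n,\tilde Q^n)\in\sM$, then suitable relabellings of $(\tilde F^n,\tilde Q^n)$ converge to $(F,Q)$.
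\end{itemize}

The last property says that the model can factorise a dense set of data.

\begin{itemize}
\item[(A4)] \emph{No loss of fit.} For every $K$ and every independent $(F,Q)\in\sF_K\times\sQ_K$ there are independent $(F^n,Q^n)\in\sF_K\times\sQ_K$, of any sizes, such that $\co(Q^n)\to\co(Q)$, $B(F^n)\to B(F)$, and each $F^nQ^n$ has a factorisation in $\sM$.
\end{itemize}

The anchor model $\sM'$ consists of the independent pairs with $\co(Q)=\Delta$. The members of $\sM''$ are independent and have $B(F)=\Delta$. This equation describes $\sM''$ exactly if either allele of a SNP may serve as the private one. With that convention, both models satisfy (A1) and (A2), and they inherit (A3) from the models of Theorem~\ref{thm:suff}. Both fail (A4), because they force $\co(Q)$ or $B(F)$ to be a simplex.

\subsection{The order revealed by a model}

\begin{lemma}\label{lem:indep}
If $\sM$ is identifiable and satisfies \textup{(A1)}, then all its members are independent.
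\end{lemma}
\begin{proof}
We argue as in \cite{vW}. Let $(F,Q)\in\sM$ and $v\ne0$. If $Fv=0$ and $e^\top v=0$, append the column $e/K+tv$ to $Q$. If $v^\top Q=0$, append the row $e^\top/2+tv^\top$ to $F$. As $t$ runs over a small interval around $0$, either construction gives infinitely many members of $\sM$ with the same product. But a pair has only finitely many relabellings.
\end{proof}

In the rest of this subsection, $\sM$ is a model of independent pairs that satisfies (A1).

\begin{definition}
A \emph{fit} is a triple $(P,S,B)=(R\co(Q),R\Delta,RB(F))$ with $(F,Q)\in\sM$ and $R\in G_K$. For simplices $S\ne U$, write $S\succ U$ if $U\in[P,B]$ for some fit $(P,S,B)$. Write $S\succeq U$ if $S=U$, or if there are simplices $S_n\to S$ and $U_n\to U$ with $S_n\succ U_n$.
\end{definition}

Thus $S\succ U$ means that the model chooses $S$ for some data that also admit $U$. Both relations are invariant under $G_K$, and $\succeq$ is closed. By (A1), $S\succ U$ implies that $(S\cap U,\,S,\,\co(S\cup U))$ is a fit.

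\begin{lemma}\label{lem:order}
\leavevmode
\begin{enumerate}
\item[(a)] $\sM$ is identifiable if and only if $S\succ U$ and $U\succ S$ never hold together.
\item[(b)] \textup{(A3)} holds if and only if $S\succ U$ and $U\succeq S$ never hold together.
\item[(c)] Under \textup{(A2)}, $S\succ U$ implies $S^+\succ U^+$, and $S\succeq U$ implies $S^+\succeq U^+$.
\item[(d)] Under \textup{(A4)}, if $[P,B]\neq\emptyset$, there are fits $(P_n,S_n,B_n)$ with $P_n\subseteq P$, $B_n\supseteq B$, $P_n\to P$ and $B_n\to B$. Moreover, some $S\in[P,B]$ satisfies $S\succeq U$ for all $U\in[P,B]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\sM$ is not identifiable, Lemma~\ref{lem:nested} gives members $(F,Q)$ and $(FR,R^{-1}Q)$ with $R\Delta\ne\Delta$. Then $\Delta\succ R\Delta\succ\Delta$. Conversely, let $S\succ U\succ S$. We may assume $S=\Delta$ and $U=R\Delta$. Let $(F,Q)$ be a standard pair for $(S\cap U,\co(S\cup U))$. By (A1), both $(F,Q)$ and $(FR,R^{-1}Q)$ are in $\sM$, and they are not relabellings of each other.

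(b) Suppose $S\succ U$ and $U\succeq S$. By invariance and Lemma~\ref{lem:compact}, we may assume that $S=\Delta$, $U=R\Delta$, and $R_n\Delta\succ\Delta$ for some $R_n\to R$. Put $P_n=\Delta\cap R_n\Delta$ and $B_n=\co(\Delta\cup R_n\Delta)$. Then $B_n\to B:=\co(\Delta\cup U)$. Also $P_n\to P:=\Delta\cap U$, since $P$ has interior points.

Let $(F^n,Q^n)$ be a standard pair for $(P_n,B_n)$. Its size is bounded in terms of $K$. Along a subsequence the size is constant and $(F^n,Q^n)\to(F,Q)$, with $\co(Q)=P$. Each row of $F$ has range $[0,1]$ on $B$. Hence $B\subseteq B(F)$, and no row is constant. An interior point of $B(F)$ therefore satisfies all the defining inequalities strictly, and so lies in $B_n$ for large $n$. It follows that $B(F)=B$. By (A1), $(F,Q)$ and all $(F^nR_n,R_n^{-1}Q^n)$ are in $\sM$. As $R$ is not a permutation matrix, (A3) fails.

Now suppose that $S\succ U$ and $U\succeq S$ never hold together, and take sequences as in (A3). For large $n$ the pair $(F^n,Q^n)$ is independent, so $(\tilde F^n,\tilde Q^n)=(F^nR_n,R_n^{-1}Q^n)$ with $R_n\Delta\succeq\Delta$. The $R_n$ are bounded, because $F$ is injective on $E_K$. Any limit point $R$ satisfies $\co(Q)\subseteq R\Delta\subseteq B(F)$, so it is invertible, and $R\Delta\succeq\Delta$. If $R\Delta\neq\Delta$, we would also have $\Delta\succ R\Delta$. So every limit point is a permutation matrix, which proves (A3).

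(c) By \eqref{eq:plus}, $(P^+,S^+,B^+)$ is a fit whenever $(P,S,B)$ is. This proves the first claim. The second follows by taking limits.

(d) We may assume $\Delta\in[P,B]$. Shrink $P$ by the factor $1-1/n$ and dilate $B$ by the factor $1+1/n$, about an interior point of $P$. By (A4) and Lemma~\ref{lem:nested}, there is a fit $(P_n,S_n,B_n)$ with $P_n$ and $B_n$ as close to these two polytopes as we wish. This gives the first claim. We have $S_n\succeq U$ for every $U\in[P,B]$. Let $S$ be a limit point of the $S_n$, as in Lemma~\ref{lem:compact}.
\end{proof}

Part (a) explains why (A4) asks only for a dense set of data. Let $K\ge3$, and let $P$ and $B$ be invariant under a point reflection $R$. No simplex is invariant under $R$, so a fit $(P,S,B)$ would give $S\succ RS\succ S$.

\subsection{Sufficient conditions for identifiability}

\begin{definition}
Let $\Mmin$ be the set of independent pairs $(F,Q)$ for which $\Delta$ is the only simplex of smallest volume in $[\co(Q),B(F)]$. Define $\Mmax$ in the same way, with the largest volume.
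\end{definition}

By Lemma~\ref{lem:nested}, these are the pairs for which $\co(F)$ has strictly smaller, respectively strictly larger, volume than in any other independent factorisation of $FQ$, apart from relabellings.

\begin{theorem}\label{thm:suff}
The models $\Mmin$ and $\Mmax$ are identifiable and satisfy \textup{(A1)--(A4)}. Furthermore, $\sM'\subseteq\Mmin$ and $\sM''\subseteq\Mmax$.
\end{theorem}
\begin{proof}
Enlarging $\co(Q)$ and shrinking $B(F)$ only removes competitors of $\Delta$, so (A1) holds. Taking pyramids preserves ratios of volumes, so (A2) follows from \eqref{eq:plus} and Lemma~\ref{lem:pyramid}. In $\Mmin$, the relation $S\succ U$ implies $\vol S<\vol U$, and hence $U\succeq S$ implies $\vol U\le\vol S$. In $\Mmax$ the inequalities are reversed. Lemma~\ref{lem:order}(a) and (b) now give identifiability and (A3). Lemma~\ref{lem:ties} approximates any $(P,B)$ with $[P,B]\ne\emptyset$ by polytopes with a unique optimal simplex between them. Apply it after slightly shrinking $\co(Q)$ and dilating $B(F)$ about an interior point of $\co(Q)$. Then $\Delta$ still lies between the approximating polytopes, and their standard pairs prove (A4).

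If $\co(Q)=\Delta$, every competitor contains $\Delta$. If $B(F)=\Delta$, every competitor is contained in $\Delta$. This gives the two inclusions.
\end{proof}

For every $K\ge2$, a pair with $\co(Q)=\Delta$ in the interior of $B(F)$ lies in $\sM'\setminus\Mmax$. Likewise, a member of $\sM''$ with $\co(Q)$ in the interior of $\Delta$ is not in $\Mmin$. So neither volume model contains the other.

\section{Necessary conditions}

One might hope to obtain identifiability from the individuals for some populations or samples, and from the SNPs for others. Property (A1) already limits this. A nonnegative factorisation that is unique without any constraint needs suitable zeros in both factors \cite{HSS,Laurberg}. In a submodel one factor can do, but it must be the same factor throughout.

\begin{theorem}\label{thm:zeros}
Let $\sM$ be identifiable and satisfy \textup{(A1)}, and let $K\ge2$. Then one of the following statements holds simultaneously for all $(F,Q)\in\sM$ with $K$ populations and all $k\ne\ell$.
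\begin{enumerate}
\item[(i)] Some individual $i$ has $Q_{ki}=0<Q_{\ell i}$.
\item[(ii)] Some SNP $s$ has $F_{s\ell}\in\{0,1\}$ and $F_{sk}\ne F_{s\ell}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (i) fails for $(F^1,Q^1)$ and (ii) fails for $(F^2,Q^2)$. After relabelling, they fail at the same $k$ and $\ell$. We use the elementary matrices from the counterexamples in \cite{vW},
\[
R=I+\delta(e_k-e_\ell)e_\ell^\top,\qquad
R^{-1}=I-\tfrac{\delta}{1-\delta}(e_k-e_\ell)e_\ell^\top .
\]
For small $\delta>0$ we have $R\Delta\subsetneq\Delta$, $R^{-1}Q^1\in\sQ_K$ and $F^2R^{-1}\in\sF_K$. Hence $\Delta\succ R\Delta$ and $\Delta\succ R^{-1}\Delta$. Applying $R$ to the second relation contradicts Lemma~\ref{lem:order}(a).
\end{proof}

With all four properties, the model is determined up to a choice between two.

\begin{theorem}\label{thm:main}
Let $\sM$ be an identifiable model that satisfies \textup{(A1)--(A4)}. Then
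\[
\sM\subseteq\Mmin\qquad\text{or}\qquad\sM\subseteq\Mmax .
\]
Moreover, $\sM$ is dense in the volume model that contains it: for every member $(F,Q)$ of that model, there are $(F^n,Q^n)\in\sM$ with $\co(Q^n)\to\co(Q)$ and $B(F^n)\to B(F)$.
\end{theorem}

The geometric input is the following proposition, which is proved in Appendix~\ref{sec:cones}. It is essential that $m$ depends neither on the simplices nor on $\eta$.

\begin{proposition}\label{prop:lift}
For $K,r\ge2$ there is an integer $m=m(K,r)$ with the following property. For all simplices $S_1,\dots,S_r\subseteq E_K$ and all $\eta>0$, there are polytopes $P\subseteq B$ in $E_{K+m}$ such that
\begin{enumerate}
\item[(i)] each $S_i^{+m}$ is within distance $\eta$ of a member of $[P,B]$;
\item[(ii)] each member of $[P,B]$ is within distance $\eta$ of some $S_i^{+m}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
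By Lemma~\ref{lem:indep}, all parts of Lemma~\ref{lem:order} apply. Pairs with $K=1$ lie in both volume models, so let $K\ge2$.

\emph{Step 1: every finite list has a best element.} Let $S_1,\dots,S_r\subseteq E_K$ be simplices and $m=m(K,r)$. I claim that there is an index $i$ with
\begin{equation}\label{eq:best}
S_i^{+m}\succeq S_j^{+m}\qquad\text{for all }j .
\end{equation}
Take $P$ and $B$ from Proposition~\ref{prop:lift} with $\eta=1/n$. By Lemma~\ref{lem:order}(d), some $U_n\in[P,B]$ satisfies $U_n\succeq U$ for all $U\in[P,B]$. By (ii), a subsequence of the $U_n$ converges to some $S_i^{+m}$. Then (i) and the closedness of $\succeq$ give \eqref{eq:best}.

\emph{Step 2: an ordering of all simplices.} Write $S\succsim U$ if $S^{+m}\succeq U^{+m}$ for some $m\ge0$. By Lemma~\ref{lem:order}(c), the same then holds for all larger $m$. This relation is $G_K$-invariant, since $(RS)^{+m}=(R\oplus I_m)S^{+m}$. By Step 1 with $r=2$, any two simplices in $E_K$ are comparable. By Lemma~\ref{lem:order}(b) and (c),
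\begin{equation}\label{eq:strict}
S\succ U\quad\text{excludes}\quad U\succsim S .
\end{equation}

To prove transitivity, let $S_1\succsim S_2\succsim S_3$ with $S_1\ne S_2$ and $S_2\ne S_3$. After passing to iterated pyramids, which increases $K$, we may assume $S_1\succeq S_2\succeq S_3$. Choose $S_{1,n}\succ S_{2,n}$ converging to $(S_1,S_2)$, and $U_n\succ V_n$ converging to $(S_2,S_3)$. By Lemma~\ref{lem:compact} there are $R_n\to I$ with $R_nU_n=S_{2,n}$. With $S_{3,n}=R_nV_n$ we get
\[
S_{1,n}\succ S_{2,n}\succ S_{3,n},\qquad S_{j,n}\to S_j .
\]
Apply Step 1 to these three simplices, with $m=m(K,3)$. By \eqref{eq:strict}, the index in \eqref{eq:best} is neither $2$ nor $3$. So $S_{1,n}^{+m}\succeq S_{3,n}^{+m}$. As $m$ does not depend on $n$, we may take the limit, and $S_1\succsim S_3$.

\emph{Step 3: the ordering depends only on volume.} Let $R\in G_K$ satisfy $R^2=I$. For every $S$, one of $S\succsim RS$ and $RS\succsim S$ holds, and applying $R$ gives the other. The involutions generate the group $\{R\in G_K:|\det R|=1\}$. Indeed, translations and transvections generate the affine maps of determinant one, each of them is a product of two affine reflections, and a reflection has determinant $-1$. By transitivity, $S\succsim U$ whenever $\vol S=\vol U$.

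Let $\Delta_t$ be the dilation of $\Delta$ about its centre with volume $\exp(t)\vol\Delta$. Put $H=\{t\in\re:\Delta\succsim\Delta_t\}$. By invariance and transitivity,
\[
S\succsim U\quad\Longleftrightarrow\quad\log(\vol U/\vol S)\in H .
\]
The set $H$ contains $0$ and is closed under addition.

\emph{Step 4: the ordering is monotone in the volume.} Let $m=m(K,2)$, and let $J$ be the set of $t>0$ for which $\Delta^{+m}\succeq\Delta_t^{+m}$ fails. Then $J$ is open and $(0,\infty)\setminus J\subseteq H$. By Step 1, $-J\subseteq H$.

If $0$ is not an accumulation point of $J$, then $H$ contains an interval $(0,t_0)$, and so $H\supseteq[0,\infty)$. Otherwise, let $t>0$. Choose a nonempty interval $(a,b)\subseteq J$ with $b<t$, and $s\in J$ with $s<b-a$. Subtracting a suitable multiple of $s$ from $t$ gives a point of $(a,b)$. So $t$ is a sum of elements of $J$, and we conclude that $H\supseteq(-\infty,0]$.

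In the first case, \eqref{eq:strict} shows that $S\succ U$ implies $\vol S<\vol U$. Then every member of $\sM$ with $K$ populations lies in $\Mmin$. In the second case $S\succ U$ implies $\vol S>\vol U$, and every such member lies in $\Mmax$.

\emph{Step 5: conclusion.} Apply the first claim of Lemma~\ref{lem:order}(d) to a set $[P,B]$ in $E_2$ with more than one member. This gives simplices with $S\succ U$. Then $S^{+m}\succ U^{+m}$ for all $m$, with the same ratio of volumes. So the same case of Step 4 occurs for every $K$.

For the density, suppose $\sM\subseteq\Mmin$; the other case is analogous. Let $(F,Q)\in\Mmin$, and take the fits $(P_n,S_n,B_n)$ of Lemma~\ref{lem:order}(d) for $(P,B)=(\co(Q),B(F))$. Then $\vol S_n\le\vol\Delta$, so $S_n\to\Delta$ by Lemma~\ref{lem:compact} and the uniqueness of the minimiser. Choose $R_n\to I$ with $R_nS_n=\Delta$. The standard pairs for $(R_nP_n,R_nB_n)$ lie in $\sM$ and have the required limits.
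\end{proof}

Theorems~\ref{thm:suff} and~\ref{thm:main}, with the observation that follows Theorem~\ref{thm:suff}, answer the questions of the introduction.

\begin{corollary}
Among the identifiable models that satisfy \textup{(A1)--(A4)}, exactly two are maximal, namely $\Mmin$ and $\Mmax$. Any of these models that contains $\sM'$ is contained in $\Mmin$, and any that contains $\sM''$ is contained in $\Mmax$.
\end{corollary}

\subsection{Discussion of the four properties}

None of the properties can be left out of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
For each of \textup{(A1)--(A4)} there is an identifiable model that has the other three properties, and is contained in neither $\Mmin$ nor $\Mmax$.
\end{theorem}
\begin{proof}
Without (A1), take the members of $\Mmin$ with $N-K$ even and the members of $\Mmax$ with $N-K$ odd. Property (A4) holds because we may repeat an individual. Without (A2), use the parity of $K$ instead.

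The other two examples start from polytopes $P\subseteq\Delta\subseteq B$ in $E_4$. Let $\sM(P,B)$ consist of the relabellings of the pairs that have $\co(Q)\supseteq P^{+m}$ and $B(F)\subseteq B^{+m}$ for some $m\ge0$. This model satisfies (A1) and (A2). Let $\mathcal R$ be the compact set of $R\in G_4$ with $R\Delta\in[P,B]$, and let $T\in G_{4+m}$ not be a permutation matrix. By Lemma~\ref{lem:pyramid}, $\Delta\succ T\Delta$ holds exactly when $T$ equals $R\oplus I_m$ for some $R\in\mathcal R$, up to permutations of rows and of columns. By compactness, $\succeq$ and $\succ$ agree on distinct simplices.

Up to such permutations, a matrix splits uniquely into blocks, one for each component of the bipartite graph of its nonzero entries. So if $R_1^{-1}\oplus I_m$ and $R_2\oplus I_m$ agree up to permutations, then so do $R_1^{-1}$ and $R_2$. Hence, if $\succ$ is asymmetric in $E_4$, it is asymmetric in every dimension. In that case $\sM(P,B)$ is identifiable and satisfies (A3), by Lemma~\ref{lem:order}.

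\emph{Without \textup{(A4)}.} Let $P=\{x\in\Delta:x_4\le1/4\}$, and let $B$ contain $\Delta$ in its interior. Then $\Delta$ does not have the largest volume in $[P,B]$. It does not have the smallest either. For small $t>0$, the simplex
\[
\{x\in E_4:\ x_2,x_3,x_4\ge0,\ (1-2t)(x_2+x_3)+(1+5t)x_4\le1\}
\]
lies in $[P,B]$, and its volume relative to $\Delta$ is $(1-2t)^{-2}(1+5t)^{-1}<1$.

It remains to check asymmetry in $E_4$. If $S\succ U$, then $U$ contains a neighbourhood in $S$ of every vertex of $S$, with at most one exception. Suppose $S\succ U\succ S$. The polytope $\co(S\cup U)$ has at least four vertices, so two of them differ from both exceptional vertices. Each of these two lies in both simplices, and hence is a vertex of both. So $S$ and $U$ coincide near two common vertices. Every facet of a simplex contains one of any two vertices, and therefore $S=U$, a contradiction.

\emph{Without \textup{(A3)}.} Choose a rotation $O$ of $E_4$ about the centre of the regular tetrahedron $\Delta$, with two properties. No vertex of $O\Delta$ is at distance $\sqrt2$ from a vertex of $\Delta$, and $O^{-1}\ne\Sigma_1O\Sigma_2$ for all permutation matrices $\Sigma_1,\Sigma_2$. This excludes finitely many proper analytic subsets of $SO(3)$. (If $O^{-1}=\Sigma_1O\Sigma_2$ held for all $O$, inversion would be an automorphism of $SO(3)$, which is not abelian.)

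Put $P=\Delta\cap O\Delta$ and $B=\co(\Delta\cup O\Delta)$. A simplex in $[P,B]$ contains the inscribed ball of $\Delta$ and lies in its circumscribed ball. Classically, the regular circumscribed simplices are the smallest ones containing a ball, and the regular inscribed simplices are the only largest ones inside a ball. So our simplex is regular, with its vertices on the outer sphere. These are vertices of $\Delta$ or of $O\Delta$, and the first property gives $[P,B]=\{\Delta,O\Delta\}$. By the second property, the relation $\succ$ of $\sM(P,B)$ is asymmetric. It only relates simplices of equal volume, whereas the relation of $\Mmin$ only relates simplices of different volume. So $\Mmin\cup\sM(P,B)$ is identifiable. It satisfies (A1), (A2) and (A4), and a standard pair for $(P,B)$ is in neither volume model.
\end{proof}

The example without (A3) merely breaks a tie, and the example without (A2) follows a volume rule for each $K$ separately. I do not know whether, without one of these two properties, a model can select a simplex whose volume is neither the smallest nor the largest.

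\appendix

\section{Convex sets}

This appendix contains three facts about nested polytopes that were used above.

\begin{lemma}\label{lem:compact}
If the polytopes $P_n$ and $B_n$ converge to polytopes $P$ and $B$, and $S_n\in[P_n,B_n]$, then a subsequence of the $S_n$ converges to a member of $[P,B]$. If simplices $S_n$ converge to a simplex $S$, then there are $R_n\in G_K$ with $R_n\to I$ and $R_nS_n=S$.
\end{lemma}
\begin{proof}
The vertices of the $S_n$ are bounded, so they converge along a subsequence. The convex hull of the $K$ limits lies between $P$ and $B$, so it has full dimension. In the second statement, the limits along any such subsequence are the $K$ vertices of $S$. Hence the vertices of $S_n$ can be numbered so that they converge to those of $S$. Let $R_n$ send each vertex to its limit.
\end{proof}

In particular, a nonempty set $[P,B]$ has members of smallest and of largest volume.

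\begin{lemma}\label{lem:pyramid}
$[P^+,B^+]=\{S^+:S\in[P,B]\}$.
\end{lemma}
\begin{proof}
Let $U\in[P^+,B^+]$. The hyperplane $x_{K+1}=0$ supports $U$, and meets it in a set that contains $P\times\{0\}$. This set is therefore a facet $S\times\{0\}$, with $S\in[P,B]$. The point $e_{K+1}\in U$ is extreme in $B^+$, so it is the remaining vertex of $U$. The other inclusion is clear.
\end{proof}

\begin{lemma}\label{lem:ties}
If $S$ has the smallest volume in $[P,B]$, there are polytopes $P_t\to P$, as $t\downarrow0$, such that $S$ is the only simplex of smallest volume in $[P_t,B]$. If $S$ has the largest volume, there are polytopes $B_t\to B$ such that $S$ is the only simplex of largest volume in $[P,B_t]$.
\end{lemma}
\begin{proof}
Let $0<t<1$. In the first case put $P_t=(1-t)P+tS$, so that $P\subseteq P_t\subseteq S$. Let $U\in[P_t,B]$ with $\vol U\le\vol S$. Then $U$ has the smallest volume in $[P,B]$. Every facet of $U$ meets $P$, as otherwise it could be pushed inwards. If an affine function $f$ is nonnegative on $U$ and vanishes on a facet, then
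\[
0\le\min_{P_t}f=(1-t)\min_Pf+t\min_Sf=t\min_Sf .
\]
So $S\subseteq U$, and thus $U=S$.

In the second case take an interior point of $P$ as the origin, and let $g_B\le g_S$ be the gauge functions of $B$ and $S$. The set $B_t=\{(1-t)g_B+tg_S\le1\}$ is a polytope with $S\subseteq B_t\subseteq B$. Let $U\in[P,B_t]$ with $\vol U\ge\vol S$. Then $U$ has the largest volume in $[P,B]$. Every vertex $v$ of $U$ has $g_B(v)=1$, as otherwise it could be moved away from the origin. Since $v\in B_t$, it follows that $g_S(v)\le1$. So $U\subseteq S$, and thus $U=S$.
\end{proof}

\section{Cones}\label{sec:cones}

Here I prove Proposition~\ref{prop:lift}. It is convenient to work with cones, because duality then exchanges the roles of individuals and SNPs.

\begin{definition}
A cone in $\re^p$ is \emph{simplicial} if it is generated by a basis. A family $C_1,\dots,C_r$ of simplicial cones is \emph{proper} if $\bigcap_iC_i$ has interior points and $\sum_iC_i$ contains no line. A cone $C$ is \emph{intermediate} for this family if it is simplicial and $\bigcap_iC_i\subseteq C\subseteq\sum_iC_i$.
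\end{definition}

The dual of $C$ is $C^*=\{u:u^\top x\ge0\text{ for all }x\in C\}$. On polyhedral cones, duality reverses inclusions and exchanges sums with intersections. So it preserves all three notions in the definition.

For a simplicial cone $C\subseteq\re^p$ and a $q\times p$ matrix $W$, let
\[
C[W]=\{(x,y)\in\re^{p+q}:x\in C,\ y\ge Wx\}.
\]
This cone is simplicial. It is generated by the vectors $(v,Wv)$, where $v$ runs over the generators of $C$, together with $(0,e_1),\dots,(0,e_q)$. Its dual is generated by $C^*\times\{0\}$ and the vectors $(-W^\top e_\ell,e_\ell)$, for $\ell=1,\dots,q$.

\begin{lemma}\label{lem:cones}
Let $C_1,\dots,C_r$ be a proper family in $\re^p$, and put $q=r(4p-2)$. There are $q\times p$ matrices $W_1,\dots,W_r$ such that the family $C_1[W_1],\dots,C_r[W_r]$ is proper, and each of its intermediate cones has the form $C[W]$, where
\begin{enumerate}
\item[(i)] $C$ is intermediate for $C_1,\dots,C_r$, and is contained in one of them;
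\item[(ii)] $W$ lies in a fixed bounded set.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a basis $b_1,\dots,b_p$ of $\re^p$ inside $\bigcap_iC_i$, with dual basis $\xi_1,\dots,\xi_p$. Put $b_0=b_1+\dots+b_p$. Let $X$ be the set of the $4p-2$ linear forms $\pm\xi_j$ for $j\ge1$ and $\pm(\xi_j-\xi_1)$ for $j\ge2$. For each $j=0,\dots,p$, the forms in $X$ that vanish at $b_j$ have common kernel $\re b_j$. Index the $q$ rows by the pairs $(h,\xi)\in\{1,\dots,r\}\times X$. Let row $(h,\xi)$ of $W_i$ be $\xi$ if $h=i$, and zero otherwise.

The intersection and the sum of the cones $C_i[W_i]$ are
\begin{align*}
\mathcal P&=\Big\{(x,y):x\in\bigcap_iC_i,\ y\ge\max_iW_ix\Big\},\\
\mathcal B&=\Big\{\Big(\sum_ix_i,\,y\Big):x_i\in C_i,\ y\ge\sum_iW_ix_i\Big\},
\end{align*}
where the maximum is taken entrywise. Clearly $\mathcal P$ has interior points. As $\sum_iC_i$ contains no line, elements of it can sum to zero only if all of them are zero. It follows that $\{0\}\times\re^q_+$ is a face of $\mathcal B$, and that $\mathcal B$ contains no line. So the new family is proper.

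Let $D$ be simplicial with $\mathcal P\subseteq D\subseteq\mathcal B$. The face $\{0\}\times\re_+^q$ of $\mathcal B$ is contained in $D$, so it is a face of $D$. Hence $(0,e_1),\dots,(0,e_q)$ are generators of $D$. The first components $v_1,\dots,v_p$ of the remaining generators form a basis of $\re^p$. Thus $D=C[W]$ for some $W$, where $C$ is generated by $v_1,\dots,v_p$. Projecting onto $\re^p$ shows that $C$ is intermediate for $C_1,\dots,C_r$.

Since $(v_j,Wv_j)\in\mathcal B$, we can write $v_j=\sum_ix_{ij}$ with $x_{ij}\in C_i$ and $Wv_j\ge\sum_iW_ix_{ij}$. Define linear maps $L_i$ by $L_iv_j=x_{ij}$. Then
\[
\sum_iL_i=I,\qquad L_iC\subseteq C_i,\qquad Wx\ge\sum_iW_iL_ix\quad\text{for }x\in C .
\]
Together with $\mathcal P\subseteq D$, this gives
\begin{equation}\label{eq:sandwich}
\sum_iW_iL_ix\ \le\ Wx\ \le\ \max_iW_ix\qquad\text{for }x\in\bigcap_iC_i .
\end{equation}
Row $(i,\xi)$ of \eqref{eq:sandwich} implies $\xi(L_ix)\le\max\{\xi(x),0\}$. Using both $\xi$ and $-\xi$, we see that $\xi(x)=0$ forces $\xi(L_ix)=0$. So $L_ib_j\in\re b_j$ for $j=0,\dots,p$. Since $b_0=b_1+\dots+b_p$, it follows that $L_i=\theta_iI$ for some scalar $\theta_i$.

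We have $\theta_ib_0\in C_i$, so $\theta_i\ge0$. Also $\sum_i\theta_i=1$. For an index with $\theta_i>0$ we obtain $C=L_iC\subseteq C_i$, which proves (i). Finally, \eqref{eq:sandwich} places each $Wb_j$ between $\min_iW_ib_j$ and $\max_iW_ib_j$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Put $p=K+1$, $q_1=r(4p-2)$, $q_2=r(4(p+q_1)-2)$ and $m=1+q_1+q_2$.

\emph{Step 1: making the simplices overlap without being nested.} Dilate each $S_i^+\subseteq E_p$ about its barycentre, by a common factor slightly larger than one. Every dilated simplex has $e_p$ in its interior. The last coordinate has the same maximum on all of them, and on each it is attained at a single vertex. Move these vertices slightly, keeping their last coordinate, so that they become distinct. We obtain simplices $U_i$, as close to $S_i^+$ as we wish, that have a common interior point and satisfy $U_i\not\subseteq U_j$ for $i\ne j$. Choose them so that $U_i^{+(m-1)}$ is within $\eta/2$ of $S_i^{+m}$. The cones $C_i$ generated by the $U_i$ form a proper family.

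\emph{Step 2: a lift and a dual lift.} Apply Lemma~\ref{lem:cones} to the $C_i$, and put $D_i=C_i[W_i]$. Apply it again to the proper family $D_1^*,\dots,D_r^*$, and call the resulting matrices $Z_i$. The cones $A_i=(D_i^*[Z_i])^*$ form a proper family in $\re^{p+q_1+q_2}=\re^{K+m}$.

Let $A$ be intermediate for this family. By the second application of the lemma, $A=(D^*[Z])^*$. Here $Z$ is bounded, $D$ is intermediate for $D_1,\dots,D_r$, and $D\supseteq D_j$ for some $j$. By the first application, $D=C[W]$ with $W$ bounded and $C\subseteq C_i$ for some $i$. Projecting $D_j\subseteq D$ onto $\re^p$ gives $C_j\subseteq C\subseteq C_i$. By Step 1, $i=j$ and $C=C_i$.

So every intermediate cone $A$ has generators of the form
\[
(v,Wv,0),\qquad(0,e_k,0),\qquad(a_\ell,c_\ell,e_\ell),
\]
where $v$ runs over the vertices of a single $U_i$, $k=1,\dots,q_1$ and $\ell=1,\dots,q_2$. The matrix $W$ and the vectors $a_\ell,c_\ell$ are bounded independently of $A$. Every index $i$ occurs, namely for $A=A_i$.

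\emph{Step 3: rescaling.} Apply the linear map $\Lambda(x,y,z)=(x,\eps y,\eps^{-1}z)$, with $\eps>0$. The intermediate cones of the proper family $\Lambda A_1,\dots,\Lambda A_r$ are the cones $\Lambda A$. They are generated by
\[
(v,\eps Wv,0),\qquad(0,e_k,0),\qquad(\eps a_\ell,\eps^2c_\ell,e_\ell).
\]
As $\eps\to0$, these vectors tend to the vertices of $U_i^{+(m-1)}$, uniformly in $A$. For small $\eps$ they have positive coordinate sums, and every $\Lambda A\cap E_{K+m}$ is a simplex within $\eta/2$ of the corresponding $U_i^{+(m-1)}$. Let
\[
P=E_{K+m}\cap\bigcap_i\Lambda A_i,\qquad B=E_{K+m}\cap\sum_i\Lambda A_i .
\]
These are polytopes, and $[P,B]$ consists precisely of the simplices $\Lambda A\cap E_{K+m}$. This proves (i) and (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} M. Abdolali and N. Gillis. Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms. arXiv:2007.11446, 2020.
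\bibitem{Arrow} K. J. Arrow. Rational choice functions and orderings. \emph{Economica} 26 (1959), 121--127.
\bibitem{BGS} G. Barbarino, N. Gillis and S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.
\bibitem{CS} I. Cabreros and J. D. Storey. A likelihood-free estimator of population structure bridging admixture models and principal components analysis. \emph{Genetics} 212 (2019), 1009--1029.
\bibitem{Craig} M. D. Craig. Minimum-volume transforms for remotely sensed data. \emph{IEEE Trans. Geosci. Remote Sens.} 32 (1994), 542--552.
\bibitem{FMHS} X. Fu, W.-K. Ma, K. Huang and N. D. Sidiropoulos. Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain. \emph{IEEE Trans. Signal Process.} 63 (2015), 2306--2320.
\bibitem{Gillis} N. Gillis. \emph{Nonnegative Matrix Factorization}. SIAM, 2020.
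\bibitem{HSS} K. Huang, N. D. Sidiropoulos and A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. \emph{IEEE Trans. Signal Process.} 62 (2014), 211--224.
\bibitem{Laurberg} H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen and S. H. Jensen. Theorems on positive data: on the uniqueness of NMF. \emph{Computational Intelligence and Neuroscience}, 2008.
\bibitem{Lensberg} T. Lensberg. Stability and the Nash solution. \emph{J. Econom. Theory} 45 (1988), 330--341.
\bibitem{Lin} C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi and A. Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case. \emph{IEEE Trans. Geosci. Remote Sens.} 53 (2015), 5530--5546.
\bibitem{Nash} J. F. Nash. The bargaining problem. \emph{Econometrica} 18 (1950), 155--162.
\bibitem{PGM} G. Patan\`e, S. Greven and A. Menafoglio. Random mixtures in Bayes Hilbert spaces. arXiv:2609.03523, 2026.
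\bibitem{QCH} Q. Qi, Z. Chen and P. G. M. van der Heijden. Identification of NMF by choosing maximum-volume basis vectors. arXiv:2603.24227, 2026.
\bibitem{VGL} O. Vu Thanh, N. Gillis and F. Lecron. Bounded simplex-structured matrix factorization: algorithms, identifiability and applications. arXiv:2209.12638, 2022.
\bibitem{vW} J. van Waaij. Necessary and sufficient conditions for identifiability in the admixture model. arXiv:2202.05540, 2022.
\end{thebibliography}

\end{document}
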